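# THE PRINCIPAL PART DETERMINES THE REMAINDER: A CONVERSE OF RELLICH'S IDENTITY FOR DIRICHLET-TO-NEUMANN MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Dirichlet-to-Neumann (DtN) map is the sum of an explicit principal part and a remainder that depends on the whole domain. Principal-part decomposed neural operators fit this remainder to solved examples. We ask whether it is already fixed by Rellich's identity, which says that a solution exerts no net force or torque. For interior Laplace and Helmholtz problems on smooth domains with connected exterior, in any dimension, it is. The DtN map is the only symmetric compact perturbation of its principal part for which one component of the force always vanishes. For exterior Helmholtz problems, force and torque leave one complex parameter, which a single monopole fixes. On bounded classes of remainders, the force–torque residual is equivalent to the operator error, with no smallness assumption. For the planar Laplace problem, the stability of force alone depends on the sign of $\kappa(x)+\kappa(y)$ at boundary points with opposite normals.

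## 1 INTRODUCTION

DtN maps replace a PDE in a domain by an operator on its boundary, and are expensive to recompute when the boundary changes. Ling et al. (2026) learn them across planar geometries from the splitting

$$\breve\Lambda_{\boldsymbol X}=2\mathcal W_0+\mathcal R_{\boldsymbol X}.\tag{1}$$

Their Principal-Part Decomposed Neural Operator (PPDNO) applies the Fourier multiplier $2\mathcal W_0$ exactly and fits a low-rank model of $\mathcal R_{\boldsymbol X}$ to point-source solutions.

The two terms look independent. For the Laplace equation, the first contains no geometry, and the second is smoothing and therefore invisible to symbol calculus. But PPDNO produces a family of operators that all have the right principal part, and this raises a question. *Can the true map be recognized within such a family, without comparing it to any solution of the PDE?*

We show that it can. The net force and torque of a field are integrals of local quadratic expressions in its Cauchy data, so they can be evaluated on any prediction. Their vanishing is a quadratic equation for the remainder. The correct principal part makes the substitution that linearizes this equation Fredholm of index zero, and this leads to uniqueness.

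We make three contributions. First, we prove a converse of Rellich's identity in every dimension. Second, we show that the force–torque residual bounds the error from above and below. This gives PPDNO a loss that needs no singular quadrature and, for interior problems, no labels. Third, we find the curvature condition under which the torque can be omitted in the plane.

## 2 RELATED WORK

**Rellich Identities.** The identity of Rellich (1940) is a standard source of estimates for DtN maps (Jerison & Kenig, 1981). Following Hörmander, Girouard et al. (2022) use it to compare the map with the square root of the boundary Laplacian. Related identities express the conservation laws of water waves (Benjamin & Olver, 1982). These works use the identities as necessary conditions. We know of no earlier proof that they are sufficient on a closed boundary.

**Characterizations of DtN Maps.** A Riccati equation in the normal variable determines the DtN map modulo smoothing operators (Lee & Uhlmann, 1989). Above a graph, one translation is everywhere transversal, and the Cauchy data form a spectral subspace of its generator (Auscher et al., 2010). A closed boundary has no transversal rigid motion. Global relations determine the map by testing against infinitely many explicit solutions (Ablowitz et al., 2006). Belishev & Korikov (2021) characterize the DtN maps of unknown surfaces through algebras of holomorphic traces. Here the boundary is known, and one operator equation with local coefficients suffices.

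**Residual Losses for Operator Learning.** Boundary integral equations give label-free losses built on the Green's function (Fang et al., 2024). Losses tied to the error have also been developed for volume formulations (Cao & Song, 2026; Qiu et al., 2026). Our residual uses only tangential derivatives and pointwise products on the boundary.

## 3 BACKGROUND

### 3.1 Dirichlet-to-Neumann Maps

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with $C^\infty$ boundary $\Gamma$, outward normal $n$, and connected exterior $\Omega^e$. We consider $(\Delta+k^2)u=0$ in $U$ with $u=f$ on $\Gamma$, in two cases.

- *Interior:* $U=\Omega$ and $\sigma=1$. Here $k\ge0$, and $k^2$ is not a Dirichlet eigenvalue.
- *Exterior:* $U=\Omega^e$ and $\sigma=-1$. Here $k>0$, and $u$ is outgoing.

In both cases $\Lambda f=\partial_nu$, and $U'$ denotes the other side of $\Gamma$. Symmetry and transposes refer to the bilinear pairing $\langle f,g\rangle=\int_\Gamma fg$. We write $H^s=H^s(\Gamma)$.

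The map $\Lambda$ is a symmetric classical pseudodifferential operator with principal symbol $\sigma|\xi|$ (Taylor, 2011, Chapters 7 and 9). We take its principal part to be $P=\sigma\sqrt{-\Delta_\Gamma}$. For a planar curve parameterized by $\boldsymbol X$, one may instead take $P=2\sigma|\boldsymbol X'|^{-1}\mathcal W_0$. With either choice, $\Lambda-P$ is bounded on every $H^s$.

### 3.2 Layer Potentials

Let $G$ be the standard radial fundamental solution of $-(\Delta+k^2)$, outgoing if $k>0$. Let $J$ be the smooth radial solution with $J(0)=1$. Write $G_y=G(\cdot-y)$ and $J_y=J(\cdot-y)$.

The single-layer potential $\mathcal S\phi(y)=\langle\phi,G_y\rangle$ has the same trace $S\phi$ from both sides. The operator $S$ is symmetric and elliptic of order $-1$, and

$$\nabla\mathcal S\phi|_{U}-\nabla\mathcal S\phi|_{U'}=\sigma\phi\,n\quad\text{on }\Gamma\tag{2}$$

(Taylor, 2011, same chapters).

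## 4 PROPOSED METHOD

### 4.1 The Force–Torque Residual

A *rigid field* is $V(x)=a+Ax$, with $a$ real and $A$ real antisymmetric. Put $\nu=V\cdot n$ and $\partial_V=V\cdot\nabla_\Gamma$. For a candidate $L:H^1\to L^2$, define $F_V[L]$ by

$$\langle F_V[L]f,g\rangle=\int_\Gamma \partial_Vf\,Lg+\partial_Vg\,Lf+\nu\big(Lf\,Lg-\nabla_\Gamma f\cdot\nabla_\Gamma g+k^2fg\big).\tag{3}$$

Up to normalization, this is the polarized net force when $V$ is a translation, and the polarized net torque when $V$ is a rotation. Rellich's identity states that $F_V[\Lambda]=0$ (Appendix A).

### 4.2 Training Strategy

Let $Q=(1-\Delta_\Gamma)^{1/2}$. We measure an operator $E$ by

$$\|E\|_{s,\theta}=\|Q^{\theta-s}EQ^{-s}\|_{\mathrm{HS}},$$

its Hilbert–Schmidt norm from $H^s$ to $H^{\theta-s}$. For the interior problem, the loss is

$$\mathcal L_s(L)=\sum_V\|F_V[L]\|_{s,0}^2,\tag{4}$$

where $V$ runs over a basis of the rigid fields. For the exterior problem, we fix $y_0\in\Omega$ and add the single labeled term $\|LG_{y_0}-\partial_nG_{y_0}\|_{H^{1-s}}^2$.

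In the plane one can take $s=1$. Let $f,g$ be independent standard Gaussian combinations of the first $N$ elements of a real orthonormal basis of $H^1$. As $N\to\infty$,

$$\mathbb E|\langle F_V[L]f,g\rangle|^2\to\|F_V[L]\|_{1,0}^2,\qquad \mathbb E\|Lf-\Lambda f\|_{L^2}^2\to\|L-\Lambda\|_{1,1}^2 .$$

Thus (4) can be sampled with three scalar integrals per pair of probes. The quantity $\|L-\Lambda\|_{1,1}^2$ is the supervised loss on the same probes.

## 5 THEORETICAL ANALYSIS

We treat exact solutions first and approximate solutions afterwards. The proofs are in Appendix B.

**Theorem 5.1** (Converse of Rellich's identity)**.** *Let $L$ be symmetric, with $L-P:H^1\to L^2$ compact.*

*(a) In the interior case, if $F_V[L]=0$ for one constant field $V\ne0$, then $L=\Lambda$.*

*(b) In the exterior case, suppose that $F_V[L]=0$ for all rigid fields. Then there is $c\in\mathbb C$ such that*

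$$L(G_y+cJ_y)=\partial_n(G_y+cJ_y)\qquad\text{for all }y\in\Omega,$$

*and $c$ determines $L$. If also $LG_{y_0}=\partial_nG_{y_0}$ for one $y_0\in\Omega$, then $L=\Lambda$.*

Some hypothesis on the principal part is needed, since the interior and exterior maps satisfy the same identities. The label in (b) is needed too, since the incoming map has the same principal part as the outgoing one and also satisfies them.

For the quantitative results, let $\mathcal A_{s,M}$ be the set of symmetric $L$ with $\|L-P\|_{H^s\to H^s}\le M$. A PPDNO whose low-rank factors are bounded in $H^1(\mathbb T)$ lies in some $\mathcal A_{1,M}$ once its kernel is symmetrized. Symmetrizing at most doubles the rank.

**Theorem 5.2** (Equivalence of residual and error)**.** *Let $s\ge1$, $s>(d+1)/4$, and $M>0$. In both cases there is $C$ such that*

$$C^{-1}\|L-\Lambda\|_{s,1}^2\le\mathcal L_s(L)\le C\|L-\Lambda\|_{s,1}^2\qquad\text{for all }L\in\mathcal A_{s,M}.\tag{5}$$

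The bound $M$ is arbitrary, so $L$ need not be close to $\Lambda$. No convexity or star-shapedness is required. The two sides match because force and torque together form an elliptic system for the kernel of $L-\Lambda$ on $\Gamma\times\Gamma$.

**Corollary 5.3** (Quasi-optimal training)**.** *Let $d=2$. Let $\boldsymbol X$ (together with $y_0$ in the exterior case) be random in a $C^\infty$-compact set of geometries satisfying Section 3.1. Suppose that $L_\vartheta(\boldsymbol X)\in\mathcal A_{1,M}$ for all parameters $\vartheta$. If $\widehat\vartheta$ minimizes $\mathbb E\,\mathcal L_1(L_\vartheta)$ to within $\eta$, then*

$$\mathbb E\|L_{\widehat\vartheta}-\Lambda\|_{1,1}^2\le C^2\inf_\vartheta\mathbb E\|L_\vartheta-\Lambda\|_{1,1}^2+C\eta,$$

*where $C$ depends only on $k$, $M$, and the compact set.*

Theorem 5.1(a) does not use the torque, so one may try to omit it from the loss. In the plane, let $\mathcal L_s^{\rm force}$ be the sum (4) over $V=e_1,e_2$. Let $\kappa$ be the curvature, positive on circles, and set

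$$\kappa_*=\min\{\kappa(x)+\kappa(y):x,y\in\Gamma,\ n(x)=-n(y)\}.$$

**Theorem 5.4** (Stability without torque)**.** *Consider the planar interior Laplace problem.*

*(a) Let $s\ge1$ and $M>\|\Lambda-P\|_{H^s\to H^s}$. An estimate*

$$\|L-\Lambda\|_{s,1/2}^2\le C\,\mathcal L_s^{\rm force}(L)\qquad\text{on }\mathcal A_{s,M}$$

*holds if and only if $\kappa_*>0$. On no curve can $1/2$ be replaced by a larger number.*

*(b) Let $\kappa_*<0$, and let $m\ge1$ be an integer. There are real symmetric operators $E_j\ne0$ with smooth kernels such that $\|E_j\|_{-m,0}\to0$ and*

$$\mathcal L_{-m}^{\rm force}(\Lambda+E_j)=o\big(\|E_j\|_{m,0}^{\,p}\big)\qquad\text{for every }p>0.$$

In (b), the residual is measured in an arbitrarily strong norm and the error in an arbitrarily weak one. On such curves, force still determines the map, but with no Hölder stability in any Sobolev norms.

## 6 EXAMPLES

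### 6.1 The Unit Circle

For a symmetric multiplier $Le^{imt}=\ell_me^{imt}$, the force equations reduce to

$$(\ell_m+m)(\ell_{m-1}-m+1)=-k^2.$$

For $k>0$ this is the Bessel recurrence, written for logarithmic derivatives. The condition $\ell_m\sim m$ selects its minimal solution, while $\ell_m\sim-m$ leaves a one-parameter family (Gautschi, 1967). Theorem 5.1 extends this classical dichotomy to general shapes and non-diagonal operators.

### 6.2 The PPDNO Benchmarks

The ellipses of Ling et al. (2026) have $\kappa_*>0$. Their trigonometric-polynomial family contains the curves $e^{it}+\frac q3e^{3it}$, which have positive curvature for $q<1/3$. At $t=\pm\pi/2$ the normals are opposite, and both curvatures equal $(1-3q)/(1-q)^2$. So force alone loses stability at $q=1/3$, inside their training range $[0.1,0.5]$. With torque, (5) holds for every $q<1$. For their exterior Helmholtz tasks, (5) needs one monopole per geometry.

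## 7 CONCLUSION

The principal part of a DtN map, together with symmetry and the balance of force and torque, determines the remainder stably. Exterior problems need one additional sample. Our constants come from a compactness argument and are not explicit. The results concern the continuous loss: we have not analyzed its discretization or optimization, and we report no numerical experiments.

## A DETAILS OF THE FORCE–TORQUE RESIDUAL

For solutions $u,v$ and a rigid field $V$, the vector field

$$(V\cdot\nabla u)\nabla v+(V\cdot\nabla v)\nabla u-(\nabla u\cdot\nabla v-k^2uv)V$$

is divergence free. Its flux through $\Gamma$ is (3) with $L=\Lambda$. For outgoing solutions, the far-field expansion shows that its normal component on $|x|=r$ is $ik\,Ax\cdot\nabla(uv)+O(r^{-d})$. The first term integrates to zero, so there is no flux at infinity. Hence $F_V[\Lambda]=0$ in both cases.

Put $B_V=\partial_V+\nu\Lambda$. This operator sends the trace of a solution $u$ in $U$ to the trace of $V\cdot\nabla u$. For symmetric $E=L-\Lambda$, expanding (3) gives

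$$F_V[L]=B_V^TE+EB_V+E\nu E.\tag{6}$$

The next lemma is an operator version of the classical linearization of a Riccati equation about a known solution.

**Lemma A.1** (Exact linearization)**.** *For every distribution $\phi$ on $\Gamma$,*

$$V\cdot\nabla\mathcal S\phi=-\mathcal S(B_V^T\phi)\quad\text{in }U'.\tag{7}$$

*If $E:H^1\to L^2$ is bounded and symmetric and $T=I+\sigma SE$, then for $f,g\in H^1$,*

$$\langle Tf,Eg\rangle=\langle Ef,Tg\rangle,\tag{8}$$

$$\langle F_V[\Lambda+E]f,g\rangle=\langle B_VTf,Eg\rangle+\langle Ef,B_VTg\rangle.\tag{9}$$

*Proof.* For $y\in U'$, the function $G_y$ solves the problem in $U$. Since $G$ is radial and $V(x)-V(y)\perp x-y$,

$$B_VG_y=-V(y)\cdot\nabla_yG_y.\tag{10}$$

Pairing with $\phi$ gives (7).

For smooth $\phi$, the trace of $V\cdot\nabla\mathcal S\phi$ from $U$ is $B_VS\phi$. By (7), its trace from $U'$ is $-SB_V^T\phi$. So (2) yields $B_VS+SB_V^T=\sigma\nu$, which extends to $L^2$ by continuity. Therefore

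$$\langle\nu Ef,Eg\rangle=\sigma\langle B_VSEf,Eg\rangle+\sigma\langle Ef,B_VSEg\rangle .$$

Substituting this in (6) gives (9). Identity (8) follows from the symmetry of $E$ and $S$. □

## B PROOFS FOR THE THEORETICAL ANALYSIS

Call a finite set $\mathfrak V$ of rigid fields *sufficient* if it contains a nonzero constant field (interior case) or spans all rigid fields (exterior case).

### B.1 Converse of Rellich's Identity

**Lemma B.1** (Density)**.** *If $\phi$ is a distribution and $\mathcal S\phi$ is constant in $U'$, then $\phi=0$. Consequently, the functions $G_y$, $y\in U'$, span a dense subspace of $C^\infty(\Gamma)$, and so do their first derivatives in $y$.*

*Proof.* The constant is zero. For $k>0$ this follows from the equation. For $k=0$ it follows from $\mathcal S\phi(y)=\langle\phi,1\rangle G(y)+o(1)$ at infinity. Hence $S\phi=0$, and $\phi$ is smooth by ellipticity. Uniqueness for the Dirichlet problem gives $\mathcal S\phi=0$ in $U$, and (2) gives $\phi=0$. The density statements follow by Hahn–Banach. □

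**Lemma B.2** (No finite-dimensional invariant subspace)**.** *Let $\mathfrak V$ be sufficient. A finite-dimensional space $N$ of distributions that is invariant under $B_V^T$ for all $V\in\mathfrak V$ is zero.*

*Proof.* Suppose $N\ne0$. In the interior case, take a constant field $a\ne0$ in $\mathfrak V$ and an eigenvector $\phi\in N$ of $B_a^T$, with eigenvalue $\lambda$. By (7), $v=\mathcal S\phi$ satisfies $a\cdot\nabla v=-\lambda v$ in $\Omega^e$. On any line $x+\mathbb Ra$ that misses $\overline\Omega$,

$$\nabla v(x+ta)=e^{-\lambda t}\nabla v(x).$$

The left side tends to zero in both directions, so $\nabla v(x)=0$. By analyticity $v$ is constant in $\Omega^e$, contradicting Lemma B.1.

In the exterior case, $\mathcal SN|_\Omega$ is a nonzero finite-dimensional space of solutions, invariant under every $V\cdot\nabla$. It contains a common eigenvector $e^{\zeta\cdot x}$ of the partial derivatives, and $\zeta\ne0$ because $\zeta\cdot\zeta=-k^2$. Choose an antisymmetric $A$ with $\zeta\cdot Ax\not\equiv0$. Then $(Ax\cdot\nabla)^me^{\zeta\cdot x}$ is $e^{\zeta\cdot x}$ times a polynomial of degree exactly $m$. These functions are linearly independent, a contradiction. □

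**Lemma B.3** (The linear equation)**.** *Let $\mathfrak V$ be sufficient, and let $K:H^s\to H^{-s}$ be bounded for some $s$. Suppose that $B_V^TK+KB_V=0$ on smooth functions for all $V\in\mathfrak V$. In the interior case, $K=0$. In the exterior case, there is $c$ such that $\mathcal S(KG_y)=cJ_y$ in $\Omega$ for all $y\in\Omega$, and $KG_{y_0}=0$ implies $K=0$.*

*Proof.* The function $h(x,y)=\langle KG_y,G_x\rangle$ solves $(\Delta_x+\Delta_y+2k^2)h=0$, so it is analytic on the connected set $U'\times U'$. By (10),

$$\big(V(x)\cdot\nabla_x+V(y)\cdot\nabla_y\big)h=0\qquad(V\in\mathfrak V).$$

In the interior case, take $x,y$ on lines parallel to $a$ that miss $\overline\Omega$. Then $\nabla_x\nabla_yh(x+ta,y+ta)$ is independent of $t$. It tends to zero, because $\nabla_yG_y\to0$ in $C^\infty(\Gamma)$ as $|y|\to\infty$. By analyticity $\nabla_x\nabla_yh\equiv0$, and Lemma B.1 gives $K=0$.

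In the exterior case, work near a point of the diagonal. Translations show that $h$ is a function of $x-y$ there, and rotations show that this function is radial. It is a smooth solution, so it equals $cJ(x-y)$. By analyticity this holds on $\Omega\times\Omega$. If $KG_{y_0}=0$, then $c=h(y_0,y_0)=0$, and $K=0$ by Lemma B.1. □

*Proof of Theorem 5.1.* The operator $E=L-\Lambda:H^1\to L^2$ is compact. So $T=I+\sigma SE$ is Fredholm of index zero on $H^1$. We first show that it is invertible.

Let $N\subset H^{-1}$ be the annihilator of the range of $T$. By (8), $E(\ker T)\subset N$. The map $E$ is injective on $\ker T$, since $g=-\sigma SEg$ there. Because the index is zero, $N=E(\ker T)$.

For $g\in\ker T$ and each $V$ in the hypothesis, (9) gives $\langle Tf,B_V^TEg\rangle=0$ for all $f\in H^1$. Thus $B_V^TN\subset N$. Lemma B.2 gives $N=0$, so $T$ is invertible.

Set $K=ET^{-1}$. It is symmetric by (8), and $B_V^TK+KB_V=0$ by (9). In the interior case, Lemma B.3 gives $K=0$ and hence $E=0$.

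In the exterior case, fix $y\in\Omega$ and put $f=T^{-1}G_y$ and $\phi=Ef=KG_y$. By Lemma B.3, $\mathcal S\phi=cJ_y$ in $\Omega$. Hence $f=G_y+S\phi=G_y+cJ_y$, and by (2),

$$Lf=\partial_nG_y+\Lambda S\phi+\phi=\partial_nG_y+\partial_n(\mathcal S\phi|_\Omega)=\partial_n(G_y+cJ_y).$$

The functions $T^{-1}G_y$ span a dense subspace of $H^1$, so $c$ determines $L$. Finally, $EG_{y_0}=0$ implies $TG_{y_0}=G_{y_0}$. Then $KG_{y_0}=0$, and so $K=0$. □

### B.2 Equivalence of Residual and Error

For symmetric $E$, let $w$ be the kernel of $Q^{-s}EQ^{-s}$. Put

$$C_V=Q^{-s}B_V^TQ^s,\qquad\mathcal C_V=C_V\otimes I+I\otimes C_V.$$

Unmarked norms are $L^2$ norms. Since $w$ is symmetric, for $\theta\ge0$,

$$\|E\|_{s,\theta}\asymp\|w\|_{H^\theta(\Gamma^2)},\qquad\|B_V^TE+EB_V\|_{s,0}=\|\mathcal C_Vw\|.\tag{11}$$

We shall use estimates of the form

$$\|w\|_{H^\theta(\Gamma^2)}\le C\Big(\sum_{V\in\mathfrak V}\|\mathcal C_Vw\|+\|w\|\Big),\qquad w\in H^1(\Gamma^2).\tag{12}$$

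**Lemma B.4** (Ellipticity)**.** *If $\mathfrak V$ spans the rigid fields, then (12) holds with $\theta=1$.*

*Proof.* Identify covectors with tangent vectors. The principal symbol of $C_V$ is $c_V(x,\xi)=V(x)\cdot\zeta$, where $\zeta=\sigma|\xi|n(x)-i\xi$. Let $\zeta'$ correspond in the same way to $(y,\eta)$, and suppose that

$$V(x)\cdot\zeta+V(y)\cdot\zeta'=0\quad\text{for all rigid }V.$$

Translations give $\zeta'=-\zeta$. If $x=y$, taking real parts gives $|\xi|+|\eta|=0$. If $x\ne y$, rotations give $A(x-y)\cdot\zeta=0$ for all antisymmetric $A$. Then $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are both parallel to $x-y$. They are also orthogonal and of equal length, so $\zeta=\zeta'=0$. By homogeneity and compactness, there is $c_0>0$ with

$$\sum_V|c_V(x,\xi)+c_V(y,\eta)|\ge c_0(|\xi|+|\eta|).\tag{13}$$

We now freeze coefficients. Fix $\varepsilon>0$ and $x_1\in\Gamma$, and use normal coordinates at $x_1$. There are a neighborhood $O$ of $x_1$ and a cutoff $\chi$, equal to $1$ near $\overline O$, such that

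$$\|\chi C_Vv-c_V(x_1,D)v\|\le\varepsilon\|v\|_{H^1}+C_\varepsilon\|v\|\qquad(\operatorname{supp}v\subset O).$$

Indeed, the principal symbol of $\chi(C_V-c_V(x_1,D))$ is at most $\varepsilon|\xi|/2$ in modulus when $\chi$ has small support, and $[\chi,c_V(x_1,D)]$ is bounded.

Let $w$ be supported in a product of two such neighborhoods, and apply this bound in each variable. By (13) and Plancherel's theorem, the frozen operators control $\|\nabla w\|$. For small $\varepsilon$ the error is absorbed, which gives (12) for $w$. The general case follows with a finite partition of unity $\psi_i(x)\psi_j(y)$, since the commutators $[C_V,\psi_i]$ are bounded on $L^2$. □

**Lemma B.5** (Nonlinear estimate)**.** *Let $s$ be as in Theorem 5.2. Suppose that $\mathfrak V$ is sufficient and satisfies (12) for some $0<\theta\le1$. Then $\|L-\Lambda\|_{s,\theta}^2\le C\mathcal L_s(L)$ on $\mathcal A_{s,M}$, where the sum in the loss is taken over $\mathfrak V$.*

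*Proof.* For $L\in\mathcal A_{s,M}$, the operators $E=L-\Lambda$ are uniformly bounded on $H^s$. Since $s>(d+1)/4$, the operator $Q^{1-2s}$ is Hilbert–Schmidt, so $\|E\|_{s,1}$ is uniformly bounded too. Moreover,

$$\|E\nu E\|_{s,0}\le\|E\|_{s,0}\|\nu E\|_{H^s\to H^s}\le C\|E\|_{s,0}.\tag{14}$$

Combining (6), (11), (12) and (14) gives

$$\|E\|_{s,\theta}\le C\big(\mathcal L_s(L)^{1/2}+\|E\|_{s,0}\big).\tag{15}$$

Suppose the lemma fails. Then there are $E_j=L_j-\Lambda$ with $t_j=\|E_j\|_{s,\theta}>0$ and $\mathcal L_s(L_j)/t_j^2\to0$. Put $K_j=E_j/t_j$. The $t_j$ are bounded, and $H^\theta(\Gamma^2)$ embeds compactly in $L^2$. So along a subsequence $t_j\to t$ and $\|K_j-K\|_{s,0}\to0$. By (15), $K\ne0$.

For smooth $f,g$, we have $K_jg\to Kg$ strongly in $H^{-s}$. The sequence $E_jf$ is bounded in $H^s$, so it converges weakly there to $tKf$. Dividing (6) by $t_j$ and passing to the limit gives

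$$\langle(B_V^TK+KB_V)f,g\rangle+\langle\nu\,(tK)f,Kg\rangle=0\qquad(V\in\mathfrak V).$$

In the exterior case, the labeled term also gives $KG_{y_0}=0$.

If $t=0$, Lemma B.3 gives $K=0$. If $t>0$, then $tK$ is symmetric and bounded on $H^s$. By duality and interpolation it is bounded on $L^2$, hence compact from $H^1$ to $L^2$. The limit equation says that $F_V[\Lambda+tK]=0$, so Theorem 5.1 gives $K=0$. Both cases contradict $K\ne0$. □

*Proof of Theorem 5.2.* Lemmas B.4 and B.5 give the lower bound. The upper bound follows from (6), (11) and (14), since $\mathcal C_V:H^1(\Gamma^2)\to L^2(\Gamma^2)$ is bounded. The labeled term satisfies $\|EG_{y_0}\|_{H^{1-s}}\le C\|E\|_{s,1}$. □

*Proof of Corollary 5.3.* It suffices to show that the constant in (5) is locally uniform in the geometry. Pull everything back to $\mathbb T$ and use its Sobolev norms, which are locally uniformly equivalent to those of $\Gamma$. The operator $\breve E=|\boldsymbol X'|E$ is symmetric for $dt$, and the form (6) becomes

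$$\int_{\mathbb T}\Big(B_Vf\,\breve Eg+\breve Ef\,B_Vg+\frac{\nu}{|\boldsymbol X'|}\breve Ef\,\breve Eg\Big)dt .$$

The smooth functions $\nu/|\boldsymbol X'|$ and $G_{y_0}$ depend continuously on the geometry. So does $B_V:H^1\to L^2$, by elliptic regularity for the boundary value problem pulled back to a fixed domain.

Hence a small change of geometry changes $\mathcal L_1^{1/2}$ by $o(1)\|\breve E\|_{1,1}$, uniformly over $\breve E$ bounded on $H^1$. This change is absorbed in (5). Compactness then gives one constant for the whole family. Applying (5) to $\widehat\vartheta$ and to any competitor proves the corollary. □

### B.3 Stability Without Torque

The commutator estimate and the complex-phase construction below follow Hörmander's (1960; 1966) method for non-elliptic operators.

Rescale $\Gamma$ to length $2\pi$, and parameterize it counterclockwise by arc length as $Z(x)\in\mathbb C$. Put $\tau=Z'$, so that $\tau'=i\kappa\tau$ and $n=-i\tau$. Let $D=-i\partial$, let $\Pi_-$ project onto negative frequencies, and let $\Pi_+=I-\Pi_-$.

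Extending linearly in $V$, we have $B_{e_1-ie_2}=i\bar\tau(D+\Lambda)$ and $B_{e_1+ie_2}=i\tau(D-\Lambda)$. The operator $\Lambda-|D|$ is smoothing (see Ling et al., 2026, Theorem 5.1). Thus, modulo smoothing operators,

$$B_{e_1-ie_2}^T=-2i\,\Pi_-D\bar\tau,\qquad B_{e_1+ie_2}^T=-2i\,\Pi_+D\tau.\tag{16}$$

Modulo bounded operators, the corresponding $\mathcal C_V$ are $-2i$ times

$$Y_-=\bar\tau(x)D_x\Pi_-^x+\bar\tau(y)D_y\Pi_-^y,\qquad Y_+=\tau(x)D_x\Pi_+^x+\tau(y)D_y\Pi_+^y .$$

We also write $Y=\bar\tau(x)D_x+\bar\tau(y)D_y$, and $(\cdot,\cdot)$ for the Hermitian inner product.

**Step 1: the estimate holds if $\kappa_*>0$.** By Lemma B.5 and density, it suffices to prove that, for smooth $w$,

$$\|w\|_{H^{1/2}}\le C\big(\|Y_-w\|+\|Y_+w\|+\|w\|\big).\tag{17}$$

The four projections $\Pi_\pm^x\Pi_\pm^y$ commute with $Y_\pm$ modulo bounded operators. So we may assume that the spectrum of $w$ lies in one quadrant. In a mixed quadrant, $\|Y_-w\|+\|Y_+w\|=\|D_xw\|+\|D_yw\|$, and (17) is immediate. Complex conjugation reduces the other two quadrants to the case of nonpositive frequencies. There $Y_-w=Yw$, and $-Dw=|D|w$ in each variable.

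In one variable, $(\bar\tau D)^*(\bar\tau D)=D^2$ and $(\bar\tau D)(\bar\tau D)^*=(D+\kappa)^2$. Operators in different variables commute, so

$$\|Yw\|^2\ge([Y^*,Y]w,w)\ge2\operatorname{Re}\big(\kappa(x)|D_x|w+\kappa(y)|D_y|w,\,w\big)-C\|w\|^2 .$$

Choose a smooth complex function $\alpha(x,y)$ such that

$$p_1=2\kappa(x)+\operatorname{Re}(\alpha\bar\tau(x))>0,\qquad p_2=2\kappa(y)+\operatorname{Re}(\alpha\bar\tau(y))>0.$$

At a point with $\tau(x)\ne-\tau(y)$, a large positive multiple of $\tau(x)+\tau(y)$ works. At a point with $\tau(x)=-\tau(y)$, the value $(\kappa(y)-\kappa(x))\tau(x)$ gives $p_1=p_2\ge\kappa_*$. The conditions are open and convex in $\alpha$, so a partition of unity gives a global choice.

For real smooth $\beta$, integration by parts gives $\operatorname{Re}(i\beta Dw,w)=O(\|w\|^2)$. Therefore

$$\|Yw\|^2-\operatorname{Re}(\alpha Yw,w)\ge\operatorname{Re}\big(p_1|D_x|w+p_2|D_y|w,\,w\big)-C\|w\|^2 .$$

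The operator $p_1|D_x|-|D_x|^{1/2}p_1|D_x|^{1/2}$ is bounded, and likewise in $y$. So the right side is at least $c\|w\|_{H^{1/2}}^2-C\|w\|^2$, which proves (17).

For the remaining steps, fix parameters $x_1,x_2$ with opposite normals and curvatures satisfying $\kappa_1+\kappa_2=\kappa_*$. Rotate the curve so that $\tau(x_1)=1$ and $\tau(x_2)=-1$. Put $a=x-x_1$ and $b=y-x_2$. Call a family *negligible* if it is $O(\lambda^{-N})$ in $C^N$ for every $N$.

**Step 2: proof of (b).** The function

$$\rho=Z(x)-Z(y)-Z(x_1)+Z(x_2)=a+b+\tfrac i2(\kappa_1a^2+\kappa_2b^2)+O(|a|^3+|b|^3)$$

satisfies $Y\rho=0$ exactly. Put $\Phi=-i\rho-\mu\rho^2$. The Taylor expansion of $\operatorname{Re}\Phi$ begins with

$$\tfrac12(\kappa_1a^2+\kappa_2b^2)-\mu(a+b)^2 .$$

Since $\kappa_1+\kappa_2<0$, this form is negative definite for large $\mu$.

Let $\chi$ equal $1$ near $(x_1,x_2)$. Take its support so small that it avoids $(x_2,x_1)$, and that on it $\operatorname{Re}\Phi\le-c(a^2+b^2)$ and $|\partial_x\Phi+i|+|\partial_y\Phi+i|\le\frac14$. Define the kernel

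$$W_\lambda(x,y)=\tau(x)\tau(y)\,\chi\,e^{\lambda\Phi}.$$

For $\xi\ge-\lambda/2$ we have $|\lambda\partial_x\Phi-i\xi|\ge c(\lambda+|\xi|)$. Repeated integration by parts shows that the part of $W_\lambda$ with such $x$-frequencies is negligible. The same holds in $y$. So applying $\Pi_+$ or a smoothing operator in either variable gives a negligible family, also after multiplication by a fixed smooth function.

By (16), the kernel of $B_V^TW_\lambda+W_\lambda B_V$ is negligible for $V=e_1+ie_2$. For $V=e_1-ie_2$, it equals $-2i\tau(x)\tau(y)(Y\chi)e^{\lambda\Phi}$ up to negligible terms. This is negligible too, since $Y\chi$ vanishes near $(x_1,x_2)$.

The operators $B_{e_1}$ and $B_{e_2}$ are real. So the real symmetric kernel

$$K_\lambda=\lambda^{-2m-1}\operatorname{Re}(W_\lambda+W_\lambda^T)$$

has $B_V^TK_\lambda+K_\lambda B_V$ negligible for $V=e_1,e_2$. It satisfies $|K_\lambda(x_1,x_2)|=\lambda^{-2m-1}$, and $\|K_\lambda\|_{-r,0}\le C_r\lambda^{2r-2m-1}$ for integers $r\ge0$. Cauchy–Schwarz on Fourier coefficients gives

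$$\|K_\lambda\|_{L^\infty}^2\le C\|K_\lambda\|_{-1,0}^2\le C\|K_\lambda\|_{m,0}\|K_\lambda\|_{-m-2,0}.$$

Hence $\|K_\lambda\|_{m,0}\ge c\lambda^{-4m-5}$, while $\|K_\lambda\|_{-m,0}\to0$.

For large $\lambda$, the operator $T=(I-SK_\lambda)^{-1}$ exists on $H^{m}$ and $H^{-m}$, and tends to $I$ in norm on both. Put $E_\lambda=K_\lambda T$. It is real and symmetric by the Neumann series. Its kernel is smooth because $E_\lambda=K_\lambda+K_\lambda TSK_\lambda$. Since $I+SE_\lambda=T$, identity (9) gives

$$F_V[\Lambda+E_\lambda]=T^T(B_V^TK_\lambda+K_\lambda B_V)T.$$

Thus $\mathcal L_{-m}^{\rm force}(\Lambda+E_\lambda)=O(\lambda^{-N})$ for every $N$, whereas $\|E_\lambda\|_{\pm m,0}\asymp\|K_\lambda\|_{\pm m,0}$. This proves (b). Taking $m\ge s$ also shows that the estimate in (a) fails when $\kappa_*<0$.

**Step 3: the exponent, and the case $\kappa_*=0$.** Suppose the estimate in (a) holds with some $\theta\ge1/2$ in place of $1/2$. Apply it to $\Lambda+\varepsilon Q^sWQ^s$, where $W$ has a smooth symmetric kernel $w$, and let $\varepsilon\to0$. This gives (17) for such $w$, with $H^\theta$ on the left.

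Take $w=v+v^T$, where

$$v=e^{-i\lambda(a+b)}\psi(\sqrt\lambda\,a,\sqrt\lambda\,b),\qquad0\ne\psi\in C_c^\infty(\mathbb R^2).$$

For large $\lambda$ the two terms have disjoint supports. Up to negligible errors, their frequencies lie within $\lambda/2$ of $(-\lambda,-\lambda)$. Hence $Y_+w$ and $(Y_--Y)w$ are negligible, and $\|w\|_{H^\theta}\ge c\lambda^\theta\|v\|$ with $c$ independent of $\psi$. Taylor expansion of $\tau$ gives

$$\frac{\|Yv\|}{\|v\|}=\sqrt\lambda\left(\frac{\|(D_a-D_b+i\kappa_1a-i\kappa_2b)\psi\|}{\|\psi\|}+o(1)\right).$$

Letting $\lambda\to\infty$ forces $\theta=1/2$. It also forces the quotient in parentheses to be bounded below uniformly in $\psi$.

If $\kappa_*=0$, the operator in that quotient is $D_a-D_b+i\kappa_1(a+b)$. For a fixed bump function $\psi_0$, the choice $\psi=\psi_0((a+b)/\varepsilon)\,\psi_0(\varepsilon(a-b))$ makes the quotient $O(\varepsilon)$. So the estimate fails in this case as well, which completes the proof of Theorem 5.4. □
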